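# Maximal Independent Sets in Hypergraphs Are in NC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a maximal independent set in a hypergraph (HMIS) with $n$ vertices and $m$ explicitly listed edges of arbitrary size. For graphs, this problem has been known to be in NC since the 1980s. Whether the same holds for hypergraphs, even with randomization, is an open problem from the 1990 survey of Karp and Ramachandran.

We give a deterministic algorithm that solves HMIS in $\mathrm{polylog}(nm)$ time on polynomially many processors. We also give a randomized algorithm with $\mathrm{polylog}(nm)$ time and near-linear work. The randomized algorithm runs in $(n/k)\cdot\mathrm{polylog}(nm)$ rounds in the $k$-machine model of Klauck, Nanongkai, Pandurangan and Robinson, for every $2\le k\le n$. For hypergraphs with at most quasi-polynomially many edges, this removes the additive term $k$ from their bound.

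Both algorithms rest on one counting argument, which compares the current hypergraph with the vertices that will be sampled in later steps.

## 1 Introduction

A set of vertices of a hypergraph is *independent* if it contains no edge. A maximal independent set is easy to find sequentially: scan the vertices, and keep each one that does not complete an edge. The complement of the result is a minimal hitting set, so the same scan also removes the redundant sets from a set cover.

For graphs, the scan can be replaced by polylogarithmically many parallel steps [11, 17, 1]. For hypergraphs, the existence of such an algorithm is a long-standing question [9, 3, 12, 8]. The same gap appears in distributed graph processing. Klauck, Nanongkai, Pandurangan and Robinson [14] asked which problems speed up in proportion to the number $k$ of machines. They obtained $\tilde O(n/k)$ rounds for maximal independent sets in graphs by simulating Luby's algorithm. For hypergraphs there was no fast algorithm to simulate. They let the machines take turns instead, which costs $\tilde O(n/k+k)$ rounds and gives no further speedup beyond $k=\sqrt n$.

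In this paper we give a polylogarithmic-time parallel algorithm for hypergraphs, and show how to run it on $k$ machines.

**1.1 Model** The input is a hypergraph $H=(V,E)$ with at most $n$ vertices and at most $m$ nonempty edges, where $n,m\ge2$. Its *rank* is the largest size of an edge. The problem HMIS asks for an independent set that is maximal under inclusion.

In the *PRAM model*, $H$ is given as a list of edges. The choice of memory-access convention affects only logarithmic factors. A problem is in NC if it has a deterministic algorithm with polylogarithmic time and polynomially many processors.

In the *$k$-machine model* [14], there are $k$ machines, where $2\le k\le n$. Every pair of machines can exchange $O(\log n)$ bits per synchronous round. Each vertex is placed on an independent, uniformly random machine. That machine knows all edges containing the vertex, and must decide whether the vertex belongs to the output. Local computation is free.

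**Notation.** Logarithms are to base two. In our bounds, $\tilde O$ hides factors polynomial in $\log(nm)$. "With high probability" means with probability at least $1-1/n$. For a hypergraph $G$ and a vertex set $U$, we write $G[U]$ for the hypergraph on $U$ whose edges are the edges of $G$ contained in $U$. A *hitting set* of $G$ meets every edge, and $\tau(G)$ is the smallest size of a hitting set. A *$p$-sample* of a set contains each element independently with probability $p$.

**1.2 Our Results and Techniques** Table 1 summarizes the results.

**Parallel Algorithms.** Our main result is that HMIS is in NC, with no restriction on the rank or the degrees (cf. Theorem 4.1). Consequently, inclusion-minimal hitting sets and inclusion-minimal set covers can be found in NC. With randomization, polylogarithmic time is possible with $\tilde O(n+\sum_{e\in E}|e|)$ work (cf. Theorem 3.1).

**Distributed Algorithms.** In the randomized algorithm, each vertex broadcasts only $\mathrm{polylog}(nm)$ bits, and no edge is ever transmitted. This gives $\tilde O(n/k)$ rounds in the $k$-machine model for all $k\le n$ (cf. Theorem 3.2). Our bound depends on $\log m$, whereas the bound of [14] does not depend on $m$. For quasi-polynomial $m$, ours is the better one once $k$ exceeds $\sqrt n$ by a sufficiently large polylogarithmic factor.

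| Setting | Previous time | This paper |
| --- | --- | --- |
| PRAM, deterministic, any rank | $\exp\big(O\big(\frac{\log(nm)}{\log\log(nm)}\big)\big)$ [8] | $\mathrm{polylog}(nm)$ |
| PRAM, randomized, any rank | the above, or $\tilde O(\sqrt n)$ [10] | $\mathrm{polylog}(nm)$, near-linear work |
| PRAM, rank $r$, no repeated edges | $(\log n)^{O(2^r)}$ [8] | $\mathrm{poly}(r,\log n)$ |
| $k$ machines, randomized | $(n/k+k)\cdot\mathrm{polylog}(n)$ [14] | $(n/k)\cdot\mathrm{polylog}(nm)$ |

Table 1: Bounds for HMIS on $n$ vertices and $m$ edges. The third row follows from the first, since $\log m=O(r\log n)$ there.

**Techniques.** Like earlier algorithms, ours repeatedly sample vertices, discard some of them to restore independence, and accept the rest. Earlier analyses show that certain degrees decrease. Their main difficulty is that accepting a vertex turns large edges into smaller ones, which raises other degrees. We do not track degrees from one step to the next. The proof has two parts.

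The first part finds a set $A$ of vertices and a rate $p$ at which there is a sharp transition. A $p$-sample of $A$ becomes independent after very few deletions, while a $Kp$-sample needs many. Here $K$ is polylogarithmic. To find such a pair, we double the rate repeatedly, and at each rate we set aside the few vertices that are likely to be deleted.

The second part shows that such transitions cannot keep occurring. Suppose that the vertices of $A$ go on to take part in $K$ steps at rate $p$. Together, those steps draw a sample of rate about $Kp$ from $A$. Almost all of this sample is accepted, so almost all of it is independent. This contradicts the choice of $A$. Hence a noticeable number of vertices of $A$ are in one of their last $K$ steps at rate $p$. Since there are only logarithmically many rates, the process must end soon. The *Look-Ahead Lemma* (cf. Lemma 2.1) makes this precise.

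We have not optimized the exponents of the logarithms, and they are large.

**1.3 Related Work** Karp, Upfal and Wigderson [10] gave a randomized algorithm with $O(\sqrt n)$ rounds that needs only an independence oracle. They also proved a polynomial lower bound in the oracle model. That bound does not apply to a hypergraph given by its list of edges.

Beame and Luby [3] proposed a sampling algorithm for hypergraphs of bounded rank, and Kelsen [12] proved that it takes polylogarithmic time for every fixed rank. Rank three was placed in NC in [5], and linear hypergraphs have a polylogarithmic-time randomized algorithm [18]. Bercea, Goyal, Harris and Srinivasan [4] obtained time $n^{o(1)}$ for hypergraphs with few edges. We use their idea of sampling to reduce the rank. The closest earlier work is that of Harris [8], whose bounds appear in Table 1. To our knowledge they were the best available. For graphs, research has moved on to work-efficiency; see, e.g., [7].

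Kutten, Nanongkai, Pandurangan and Robinson [16] studied HMIS in networks, where polylogarithmic time is possible if messages have unbounded size. In the $k$-machine model, connectivity can be solved in $\tilde O(n/k^2)$ rounds [21], and maximal independent sets in graphs are studied further in [15].

Several of our tools are standard. The hitting-set routine of Section 3.1 is a parallel primal-dual method in the style of [13]. Lemma 3.2 uses the contraction of variance under noise [22]. The weights of Section 4.1 are related to the spread measures used for expectation thresholds [6], and the quadratic bound there is of Motzkin–Straus type [19]. The derandomization uses small-bias spaces [20, 2].

## 2 Sampling Processes

This section sets up the process that both algorithms follow and bounds its total progress.

**2.1 Steps and Tapes** Let $I$ be an independent set. A vertex $v\notin I$ is *alive* if $I\cup\{v\}$ is independent. Let $L(I)$ be the set of alive vertices. This set shrinks as $I$ grows, and it is empty exactly when $I$ is maximal.

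The *residual hypergraph* $H_I$ has vertex set $L(I)$. It has an edge $e\setminus I$ for every $e\in E$ with $e\subseteq I\cup L(I)$; repeated edges are kept as separate copies. Every residual edge has at least two vertices. For $X\subseteq L(I)$, the set $I\cup X$ is independent if and only if $H_I[X]$ has no edge.

Suppose that $H$ has rank at most $r$, where $r\ge2$. Let $K$ be the least power of two with $K\ge512r^4$, and put
$$J=2\lceil\log(Knm)\rceil,\qquad p_j=\frac{2^{j-J}}{K},\qquad q_j=1-(1-p_j)^K\qquad(0\le j\le J).$$
Since $Kp_j\le1$ and $2^{J/2}\ge J+1$, we have
$$\frac{Kp_j}{2}\le q_j\le Kp_j\qquad\text{and}\qquad 2^J\ge Knm(J+1).\tag{2.1}$$

Every vertex has one infinite *tape* of bits for each *level* $j\in\{1,\dots,J\}$. A *step* from the independent set $I$ consists of the following.

1. Choose a level $j$ and an *active set* $A\subseteq L(I)$.
2. Every active vertex reads the next unread bit of its level-$j$ tape. Let $U$ be the set of vertices that read a one. We call them *marked*.
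3. Choose a hitting set $T\subseteq U$ of $H_I[U]$, and replace $I$ by $I\cup(U\setminus T)$.

The new set is again independent.

The *window* of an active vertex consists of the $K$ consecutive bits of its level-$j$ tape that start with the bit read in this step. Let $W$ be the set of active vertices whose window contains a one. With $I$ denoting the set before the step, the *gain* of the step is
$$g=\begin{cases}\dfrac1{p_j}\left(\dfrac{\tau(H_I[W])}{K}-|T|\right)&\text{if }j<J,\\[3mm]\dfrac1{p_J}\big(|U|-|T|\big)&\text{if }j=J.\end{cases}$$
The gain may be negative, and it depends on bits that have not yet been read.

We call the unread bits *fresh* if they are independent and each level-$j$ bit equals one with probability $p_j$. If they are fresh when $j$ and $A$ have been chosen, then $U$ is a $p_j$-sample of $A$ and $W$ is a $q_j$-sample of $A$.

**2.2 The Look-Ahead Lemma** The next lemma holds however the levels, active sets and hitting sets are chosen.

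LEMMA 2.1. (LOOK-AHEAD LEMMA) *Fix any contents of the tapes, and any finite sequence of steps that starts with $N$ alive vertices. Let $g_1,g_2,\dots$ be the gains of the steps. At the end, take the first $K$ unread bits on the level-$j$ tape of each of these $N$ vertices, and let $Z_j$ be the total number of ones among them. Then*
$$\sum_t g_t\le KN+\sum_{j=1}^{J-1}\frac{Z_j}{p_j}.$$
*If the bits that are unread at the end are fresh, the right-hand side has expectation $JKN$.*

*Proof.* We use the subscript $t$ for the objects of step $t$, and write $I^*$ for the final independent set.

Step $t$ adds $|U_t|-|T_t|$ vertices, and at most $N$ vertices are added in total. So the steps of level $J$ have total gain at most $N/p_J=KN$.

Now fix $j<J$, and let $t$ be a step of level $j$. The set $I_t\cup(W_t\cap I^*)$ is contained in $I^*$, so it is independent. Thus $W_t\cap I^*$ contains no edge of $H_{I_t}$, and
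$$\tau(H_{I_t}[W_t])\le|W_t\setminus I^*|.$$
For every $v\in W_t\setminus I^*$, charge the pair $(t,v)$ to a bit that equals one in the window of $v$ at step $t$. The windows on one tape start at distinct positions. Hence every bit is charged at most $K$ times. There are two kinds of charged bits.

* The bit is read, say in step $s$, which then has level $j$. In this case $v\in U_s$. Since $v\notin I^*$, we must have $v\in T_s$. There are at most $\sum_{s:\,j_s=j}|T_s|$ such bits.
* The bit is never read. Its window starts with a bit that was read, so it is among the first $K$ unread bits of its tape. There are at most $Z_j$ such bits.

It follows that
$$\sum_{t:\,j_t=j}\tau(H_{I_t}[W_t])\le K\sum_{t:\,j_t=j}|T_t|+KZ_j.$$
So the steps of level $j$ have total gain at most $Z_j/p_j$. For fresh bits, $\mathbb E Z_j=Kp_jN$, which gives the last claim. $\square$

It remains to design a step whose expected gain is at least $|L(I)|/\mathrm{poly}(r,J)$. The lemma then forces the number of alive vertices to halve within $\mathrm{poly}(r,J)$ steps.

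**2.3 Reducing the Rank** The following reduction lets us take $r=O(\log m)$. Let $H$ have any rank, and put $r=\lceil\log m\rceil+2$. Let $I$ be independent, with $N=|L(I)|\ge1$. For $X\subseteq L(I)$, define
$$F(X)=|X|-N\cdot\#\{\text{edges of }H_I[X]\text{ with more than }r\text{ vertices}\}.$$
Call $X$ *good* if $F(X)\ge N/4$.

LEMMA 2.2. (RANK REDUCTION) *A $\frac12$-sample $X$ of $L(I)$ satisfies $\mathbb EF(X)\ge3N/8$, and it is good with probability at least $1/6$. If $X$ is good, then $H_I[X]$ has rank at most $r$. Moreover, for every maximal independent set $Y$ of $H_I[X]$, the set $I\cup Y$ is then independent and has at most $3N/4$ alive vertices.*

*Proof.* We have $\mathbb EF(X)\ge N/2-Nm2^{-r-1}\ge3N/8$. Since $F\le N$, the probability that $F\ge N/4$ is at least $1/6$. If $X$ is good, then $|X|\ge N/4$ and the count in the definition of $F$ is zero. By the maximality of $Y$, no vertex of $X$ is alive for $I\cup Y$. $\square$

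Thus HMIS reduces to finding $O(\log n)$ good sets in sequence, and solving one instance of rank at most $r$ for each.

## 3 A Randomized Algorithm

In this section we prove the following two theorems.

THEOREM 3.1. (RANDOMIZED PARALLEL HMIS) *There is a randomized PRAM algorithm that, given the list of edges of any hypergraph, finds a maximal independent set with high probability in $\mathrm{polylog}(nm)$ time and $\tilde O(n+\sum_{e\in E}|e|)$ work.*

THEOREM 3.2. (HMIS ON $k$ MACHINES) *For every $2\le k\le n$, HMIS can be solved with high probability in $(n/k)\cdot\mathrm{polylog}(nm)$ rounds in the $k$-machine model.*

Until the proofs of these theorems in Section 3.4, all hypergraphs have rank at most $r$ and at most $m$ edges.

**3.1 Approximate Hitting Sets** The routine $\mathsf{Cover}(G)$ starts by giving every edge the weight $1/m$. The *load* of a vertex is the total weight of the edges containing it. The routine repeats two operations $\lceil\log m\rceil$ times: it freezes all vertices of load at least $1/2$, and then it doubles the weight of every edge that has no frozen vertex. It returns the frozen vertices.

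LEMMA 3.1. *$\mathsf{Cover}(G)$ is a hitting set of size at most $2r\,\tau(G)$, and each of its vertices lies in an edge. On a vertex-disjoint union of hypergraphs, the routine returns the union of its outputs on the parts.*

*Proof.* Loads never exceed one: they start at most one, and a load changes only if it is below $1/2$, in which case it at most doubles. An edge that has no frozen vertex at the start of the last iteration has weight at least $1/2$, so its vertices freeze in that iteration.

Let $w$ be the final total weight. Summing loads over a minimum hitting set gives $w\le\tau(G)$. All loads sum to at most $rw$, so at most $2rw$ vertices are frozen. The other claims hold because a vertex's load depends only on its own edges, and $m$ is a fixed parameter. $\square$

**3.2 Tests** Let $G$ be a hypergraph, let $A$ be a set of its vertices, and let $1/\kappa\ge2$ be an integer. A *$\kappa$-test* on $A$ gives the vertices of $A$ independent uniform colors from a set of $1/\kappa$ colors. It then runs $\mathsf{Cover}$ on the monochromatic edges of $G[A]$. The vertices in the output *fail* the test.

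Let $X$ be a $\kappa$-sample of $A$. The color class of a vertex $v$ is distributed as $X$ conditioned on $v\in X$. By Lemma 3.1, $v$ therefore fails with probability
$$x_v=\Pr\big[v\in\mathsf{Cover}(G[X])\mid v\in X\big].$$

Put $\ell=\lceil2r\ln K\rceil$, and note that $\ell\le K$. The next lemma says that the vertices which pass $\ell$ tests lose very little at a slightly lower rate.

LEMMA 3.2. (THINNING LEMMA) *Let $a=\sum_{v\in A}x_v$. Let $A'$ consist of the vertices of $A$ that fail none of $\ell$ independent $\kappa$-tests on $A$. Let $U$ be a $p$-sample of $A'$, where $p=4\kappa/K$. Then:*

**(a)** $\mathbb E\,\tau(G[X])\ge\kappa a/(2r)$;

**(b)** $\mathbb E\,|A\setminus A'|\le\ell a$;

**(c)** $\mathbb E\,|\mathsf{Cover}(G[U])|\le pa/(8r)$.

*Proof.* Part (a) follows from Lemma 3.1, because $\mathbb E|\mathsf{Cover}(G[X])|=\kappa a$. Part (b) is a union bound.

*Proof of (c):* Draw $X$ independently of the tests. Obtain $X_0$ by keeping each element of $X$ with probability $p/\kappa$. Then $X_0$ is a $p$-sample of $A$, so we may take $U=X_0\cap A'$. For $v\in X_0$, define
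$$y_v=\Pr\big[v\in\mathsf{Cover}(G[X])\mid X_0\big].$$
An edge $e\subseteq X_0$ is always hit by $\mathsf{Cover}(G[X])$. Hence $\sum_{v\in e}y_v\ge1$, and some $v\in e$ has $y_v\ge1/r$. So
$$T'=\{v\in U:\ y_v\ge1/r\}$$
is a hitting set of $G[U]$. We bound its expected size.

Call $v$ *heavy* if $x_v>1/(2r)$. There are at most $2ra$ heavy vertices. Each belongs to $A'$ with probability at most $e^{-\ell/(2r)}\le1/K$. Together they contribute at most $2rpa/K$ to $\mathbb E|T'|$.

Now let $v$ be a vertex that is not heavy, and condition on $v\in X_0$. Let $f$ be the indicator of $v\in\mathsf{Cover}(G[X])$. Its mean is $x_v$, and $y_v=\mathbb E[f\mid X_0]$. For $u\in A\setminus\{v\}$, put
$$\phi_u=\frac{\mathbf 1[u\in X]-\kappa}{\sqrt{\kappa(1-\kappa)}},\qquad\psi_u=\mathbb E[\phi_u\mid X_0].$$
The variables $\psi_u$ are independent and have mean zero. Each takes two values, and it equals $\sqrt{(1-\kappa)/\kappa}$ with probability $p$. Therefore
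$$\mathbb E\psi_u^2=\frac{1-\kappa}{\kappa}\cdot\frac p{1-p}\le\frac p\kappa=\frac4K.$$
Expand $f$ in the orthonormal basis of products of the $\phi_u$, as $f=\sum_Sc_S\prod_{u\in S}\phi_u$. Then $y_v=\sum_Sc_S\prod_{u\in S}\psi_u$, and these products are orthogonal as well. Thus
$$\operatorname{Var}(y_v)\le\sum_{S\ne\emptyset}c_S^2\,(4/K)^{|S|}\le\frac4K\operatorname{Var}(f)\le\frac{4x_v}K.$$
Since $x_v\le1/(2r)$, Chebyshev's inequality gives $\Pr[y_v\ge1/r\mid v\in X_0]\le16r^2x_v/K$.

Summing over all vertices, we get $\mathbb E|T'|\le(2r+16r^2)pa/K\le17r^2pa/K$. By Lemma 3.1 and the choice of $K$,
$$\mathbb E|\mathsf{Cover}(G[U])|\le\frac{34r^3pa}K\le\frac{pa}{8r}.\qquad\square$$

**3.3 The Step** Let $\kappa_j=Kp_j/2=2^{j-J-1}$. Then $\kappa_j\le q_j$ and $p_j=4\kappa_{j-1}/K$. The tapes are filled with fresh bits. One step from $I$ proceeds as follows, with $G=H_I$.

1. Put $A_0=L(I)$. For $j=0,\dots,J-1$, run $\ell$ independent $\kappa_j$-tests on $A_j$, and let $A_{j+1}$ consist of the vertices that fail none.
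2. Choose $j\in\{1,\dots,J\}$ uniformly at random. Take $A_j$ as the active set, and read the marked set $U$ from the level-$j$ tapes.
3. Put $T=\mathsf{Cover}(G[U])$, and add $U\setminus T$ to $I$.

The algorithm never looks at an unread bit. So the unread bits stay fresh, conditioned on everything that has happened.

LEMMA 3.3. (EXPECTED GAIN) *Conditioned on the past, a step from $I$ has expected gain at least $|L(I)|/(16r\ell J)$.*

*Proof.* Let $N=|L(I)|$. For $j<J$, let $a_j$ be the expected number of vertices that fail one $\kappa_j$-test on $A_j$. The expectation includes the choice of $A_j$. Let $a_J=\mathbb E|A_J|$. Lemma 3.2(b) gives
$$N\le\ell\sum_{j=0}^Ja_j.\tag{3.1}$$
Residual edges have at least two vertices, so a vertex can fail only if another vertex has its color. By (2.1) and $\ell\le K$,
$$a_0\le Nn\kappa_0\le\frac N{4\ell}.\tag{3.2}$$

Suppose that level $j$ is chosen. This choice is independent of the sets $A_0,\dots,A_J$.

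If $j<J$, then $W$ is a $q_j$-sample of $A_j$. We have $q_j\ge\kappa_j$, and $\tau(G[\cdot])$ is monotone. So Lemma 3.2(a) yields
$$\frac{\mathbb E\,\tau(G[W])}{Kp_j}\ge\frac{\kappa_ja_j}{2rKp_j}=\frac{a_j}{4r}.$$
If $j=J$, then $\mathbb E|U|/p_J=a_J\ge a_J/(4r)$. In both cases, Lemma 3.2(c) applied to $A_{j-1}$ gives $\mathbb E|T|/p_j\le a_{j-1}/(8r)$. Hence
$$\mathbb Eg\ge\frac1J\sum_{j=1}^J\left(\frac{a_j}{4r}-\frac{a_{j-1}}{8r}\right)\ge\frac1{8rJ}\left(\sum_{j=0}^Ja_j-2a_0\right)\ge\frac N{16r\ell J},$$
where the last inequality uses (3.1) and (3.2). $\square$

**3.4 Running Time and Communication**

*Proof of Theorem 3.1.* First suppose that the rank is at most $r$. Consider a block of $R=32r\ell J^2K$ steps that starts with $N$ alive vertices. Let $N_t$ be the number of alive vertices before step $t$. Lemmas 3.3 and 2.1 give
$$\sum_{t=1}^R\frac{\mathbb EN_t}{16r\ell J}\le\mathbb E\sum_{t=1}^Rg_t\le JKN.$$
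The sequence $N_t$ is nonincreasing. So the expected number of alive vertices after the block is at most $16r\ell J^2KN/R=N/2$. This holds from every starting state. After $\lceil4\log n\rceil$ blocks, an alive vertex remains with probability at most $n^{-3}$.

For arbitrary rank, apply Lemma 2.2, discarding the samples that are not good. By a Chernoff bound, $O(\log n)$ samples contain the required number of good sets, except with probability $1/(2n)$. Every good set is nonempty, so there are at most $n$ calls to the bounded-rank algorithm. The total failure probability is at most $1/n$.

Now $r,\ell,J,K$ and the total number of steps are all $\mathrm{polylog}(nm)$. A step makes $J\ell+1$ calls to $\mathsf{Cover}$. Each iteration of $\mathsf{Cover}$, and each update of the residual hypergraph, is a constant number of sums over the incidence lists, on numbers of $O(\log(nm))$ bits. The time and work bounds follow. $\square$

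*Proof of Theorem 3.2.* We run the same algorithm, and keep the state of every vertex known to all machines. This state records:

* whether the vertex is in $I$, is alive, or is in the sample of Lemma 2.2;
* its colors in the current tests, and its mark;
* the iteration in which it froze, in each call to $\mathsf{Cover}$.

The states of the vertices of an edge determine its residual edge, whether it takes part in a given call to $\mathsf{Cover}$, and its weight in that call. The machine holding $v$ knows all edges containing $v$. It can therefore compute the next state of $v$ without further information. It can also report whether $v$ lies in a sampled residual edge with more than $r$ vertices, which lets all machines decide whether a sample is good. One fixed machine chooses and announces the levels.

The execution thus has $\mathrm{polylog}(nm)$ stages. In each stage, every machine broadcasts $\mathrm{polylog}(nm)$ bits for each of its vertices, together with the vertex's identifier. This is the broadcast simulation of [14, Theorem 4.1(b)]. By a Chernoff bound, every machine holds $O(n/k+\log n)$ vertices, except with probability $1/(2n)$. Each stage then takes $\tilde O(n/k)$ rounds. Increasing the constants in the previous proof makes the total failure probability at most $1/n$. $\square$

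## 4 A Deterministic Algorithm

We now prove our main result.

THEOREM 4.1. (HMIS IS IN NC) *There is a deterministic PRAM algorithm that, given the list of edges of any hypergraph, finds a maximal independent set in $\mathrm{polylog}(nm)$ time on $\mathrm{poly}(n,m)$ processors.*

The tests of Section 3 use full independence, and the gain involves $\tau$, which is hard to compute. We replace the tests by weights on the edges. These weights yield explicit polynomials that bound both terms of the gain. We then choose the marks by the method of conditional expectations.

**4.1 Weights** Let $G$ be a hypergraph on a vertex set $A$, with rank at most $r$ and at most $m$ edges. Let $0<q\le1$. Given weights $w_f$ on the edges, define
$$D(e)=\sum_{f:\ f\cap e\ne\emptyset}w_f\,q^{|f\setminus e|}.$$
Start with $w_e=1/(4m)$ for every edge. Repeat two operations $\lceil\log m\rceil$ times: freeze every edge with $D(e)\ge1/8$, and then double the weight of every edge that is not frozen.

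All sums over pairs of edges below are over ordered pairs, and include the pairs with $e=f$.

LEMMA 4.1. *The final weights satisfy $w_e\le1/4$ and $D(e)\ge1/8$ for every edge $e$. Moreover,*
$$\sum_{e\cap f\ne\emptyset}w_ew_f\,q^{|e\cup f|}\le\frac12\sum_ew_e\,q^{|e|}.$$

*Proof.* We have $D(e)\ge w_e$. An edge that is not frozen at the start of the last iteration has weight at least $1/8$. So every edge freezes, and $D(e)\ge1/8$ holds from then on.

At the moment when $e$ freezes, $D(e)\le1/4$. Indeed, this holds initially, and in any later iteration $D(e)$ has at most doubled from a value below $1/8$. In particular, $w_e\le1/4$.

Write $f\preceq e$ if $f$ freezes no later than $e$. Such an edge $f$ already has its final weight when $e$ freezes. By symmetry, the sum over pairs is at most
$$2\sum_ew_eq^{|e|}\sum_{f\preceq e,\ f\cap e\ne\emptyset}w_fq^{|f\setminus e|}\le\frac12\sum_ew_eq^{|e|}.\qquad\square$$

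From the final weights, define
$$\mu=\sum_ew_eq^{|e|-1},\qquad d_v=\sum_{f\ni v}w_fq^{|f|-1},\qquad A'=\Big\{v\in A:\ d_v\le\frac1{16r}\Big\}.$$
For $W\subseteq A$, define
$$Q(W)=4\sum_{e\subseteq W}w_e-4\sum_{\substack{e,f\subseteq W\\ e\cap f\ne\emptyset}}w_ew_f.$$
For $U\subseteq A'$ and $v\in U$, define
$$z_v(U)=\sum_{f\ni v}w_fq^{|f\setminus U|}-d_v,$$
and put
$$T(U)=\Big\{v\in U:\ z_v(U)\ge\frac1{16r}\Big\},\qquad B(U)=16r\sum_{v\in U}z_v(U).$$
The next lemma is the counterpart of Lemma 3.2.

LEMMA 4.2. (DETERMINISTIC THINNING)

**(a)** *For every $W\subseteq A$, we have $Q(W)\le\tau(G[W])$. If $W$ is a $q$-sample of $A$, then $\mathbb EQ(W)\ge2q\mu$.*

**(b)** $|A\setminus A'|\le16r^2\mu$.

**(c)** *For every $U\subseteq A'$, the set $T(U)$ is a hitting set of $G[U]$, and $|T(U)|\le B(U)$. If $U$ is a $p$-sample of $A'$ with $p\le q/r$, then $\mathbb EB(U)\le32r^3p^2\mu/q$.*

*Proof.* **(a)** Take a minimum hitting set of $G[W]$, and assign every edge of $G[W]$ to one of its vertices in this set. Let $s_v$ be the total weight assigned to $v$. Edges assigned to the same vertex intersect. Hence
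$$Q(W)\le\sum_v4(s_v-s_v^2)\le\tau(G[W]),$$
because $4(s-s^2)\le1$ for every real $s$. For a $q$-sample, Lemma 4.1 gives $\mathbb EQ(W)\ge2\sum_ew_eq^{|e|}=2q\mu$.

**(b)** This follows from $\sum_vd_v\le r\mu$.

**(c)** If $v\in U$ and $f\ni v$, then $|f\setminus U|\le|f|-1$. So $z_v(U)\ge0$, which gives $|T(U)|\le B(U)$.

Let $e\subseteq U$ be an edge. Since $|f\setminus U|\le|f\setminus e|$ for every $f$,
$$\sum_{v\in e}z_v(U)\ge D(e)-\sum_{v\in e}d_v\ge\frac18-\frac1{16}=\frac1{16}.$$
Thus $e$ meets $T(U)$.

Finally, let $U$ be a $p$-sample of $A'$, and condition on $v\in U$. Each other vertex of an edge $f\ni v$ contributes to $q^{|f\setminus U|}$ an independent factor of mean at most $q+p$. Since $rp/q\le1$,
$$\mathbb E[z_v(U)\mid v\in U]\le d_v\big((1+p/q)^r-1\big)\le\frac{2rp}q\,d_v.$$
Multiply by $16rp$, sum over $v$, and use $\sum_vd_v\le r\mu$. $\square$

**4.2 The Step** Let $H$ have rank at most $r$, and let $I$ be independent with $L(I)\ne\emptyset$. Put $A_0=L(I)$. For $j=0,\dots,J-1$, apply Section 4.1 to $H_I[A_j]$ with $q=q_j$. Denote the resulting objects by $\mu_j$, $Q_j$, $T_j$ and $B_j$, and let $A_{j+1}$ be the resulting set $A'$. Also put
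$$\mu_J=|A_J|,\qquad\theta=\frac{|L(I)|}{16r^2(J+1)}.$$

Lemma 4.2(b) gives $|L(I)|\le16r^2\sum_{j=0}^J\mu_j$. So $\mu_j\ge\theta$ for some $j$. Residual edges have at least two vertices, so by (2.1),
$$\mu_0\le\frac{mq_0}4\le\frac{m2^{-J}}4<\frac1{16r^2(J+1)}\le\theta.$$
Let $j$ be the least index with $\mu_j\ge\theta$. Then $j\ge1$ and $\mu_{j-1}<\theta$.

The step uses level $j$, the active set $A_j$, and the hitting set $T_{j-1}(U)$. Its *estimated gain* is
$$\hat g=\begin{cases}\dfrac1{p_j}\left(\dfrac{Q_j(W)}K-B_{j-1}(U)\right)&\text{if }j<J,\\[3mm]\dfrac1{p_J}\big(|U|-B_{J-1}(U)\big)&\text{if }j=J.\end{cases}$$

LEMMA 4.3. (ESTIMATED GAIN) *For all contents of the tapes, $\hat g\le g$. If the bits that are unread before the step are fresh, then $\mathbb E\hat g\ge\theta/2$.*

*Proof.* The first claim follows from parts (a) and (c) of Lemma 4.2.

If $j<J$, then (2.1) gives
$$\frac{\mathbb EQ_j(W)}{Kp_j}\ge\frac{2q_j\mu_j}{Kp_j}\ge\mu_j\ge\theta.$$
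If $j=J$, then $\mathbb E|U|/p_J=\mu_J\ge\theta$. By (2.1) we also have $p_j/q_{j-1}\le4/K\le1/r$. So Lemma 4.2(c) gives
$$\frac{\mathbb EB_{j-1}(U)}{p_j}\le\frac{128r^3}K\,\mu_{j-1}\le\frac\theta2.\qquad\square$$

**4.3 Choosing the Marks** We use the following result of Naor and Naor [20]; see also [2]. For every $d$ and $\varepsilon>0$, there is a multiset $\Omega\subseteq\{0,1\}^d$ of size $\mathrm{poly}(d/\varepsilon)$ such that
$$\Big|\mathbb E_{\omega\in\Omega}(-1)^{\sum_{i\in S}\omega_i}\Big|\le\varepsilon\qquad\text{for every nonempty }S.$$
It can be constructed in $\mathrm{polylog}(d/\varepsilon)$ time on $\mathrm{poly}(d/\varepsilon)$ processors.

The *norm* of a polynomial is the sum of the absolute values of its coefficients.

LEMMA 4.4. *Let $P$ be a polynomial of norm at most $C$ in $n$ Boolean variables, and let $h\ge1$ be an integer. Let $M$ be its mean when the variables are independent and each equals one with probability $2^{-h}$. For $0<\delta\le C$, one can construct a list of $\mathrm{poly}(nhC/\delta)$ assignments, one of which has $P\ge M-\delta$. The construction takes $\mathrm{polylog}(nhC/\delta)$ time on $\mathrm{poly}(nhC/\delta)$ processors, and it does not need to know $P$.*

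*Proof.* Write every variable as a product of $h$ separate bits. Draw these $nh$ bits from $\Omega$, with $\varepsilon=\delta/C$. A product of any number of bits has Fourier coefficients of total absolute value one. Its mean over $\Omega$ is therefore within $\varepsilon$ of its uniform mean. So the mean of $P$ over $\Omega$ is at least $M-\delta$. $\square$

*Proof of Theorem 4.1.* Put $r=\lceil\log m\rceil+2$. The function $F$ of Section 2.3 is a polynomial of norm at most $n(m+1)$ in the indicators of $X$. Lemmas 2.2 and 4.4, with $h=1$ and $\delta=1/8$, let us find a good set in NC. So it suffices to solve instances of rank at most $r$.

*Phases.* We divide the computation into $O(\log n)$ phases. A phase starts with $N\ge1$ alive vertices and new tapes. It ends when at most $N/2$ vertices are alive. It performs the steps of Section 4.2, and the algorithm chooses the value of each tape bit at the moment when that bit is read.

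After $t$ steps of a phase, the levels, active sets, weights and window positions of these steps are all fixed. Their estimated gains $\hat g_1,\dots,\hat g_t$ are thus fixed functions of the unread bits. Let $\Phi_t$ be the expectation of $\hat g_1+\dots+\hat g_t$ when the unread bits are fresh, and let $\Phi_0=0$. By Lemmas 4.3 and 2.1,
$$\Phi_t\le JKN.\tag{4.1}$$

*One step.* Consider step $t$ before its marks are chosen, and let $\theta$ be as in Section 4.2. Let $b_v$ be the bit that the active vertex $v$ is about to read. Let $P(b)$ be the value that $\Phi_t$ takes for the choice $b$. If $b$ were fresh, Lemma 4.3 would give
$$\mathbb EP(b)=\Phi_{t-1}+\mathbb E\hat g_t\ge\Phi_{t-1}+\theta/2.$$

We check that $P$ has polynomial norm and is easy to evaluate. It has three kinds of terms.

* A function $Q$ from a step $s\le t$ is a linear combination of at most $m+m^2$ indicators $\mathbf 1[Y\subseteq W_s]$, with coefficients of absolute value at most one. Different vertices have independent tapes. So the conditional expectation of such an indicator is the product, over $v\in Y$, of the conditional probability that $v\in W_s$. This probability is one if a one has been read in the window of $v$. Otherwise it is $1-(1-p_{j_s})^i$, where $i$ is the number of unread bits in that window. As a function of $b$, it has the form $c+c'b_v$ with $c,c'\ge0$ and $c+c'\le1$. The product therefore has norm at most one.
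* The function $B$ of step $t$ is a linear combination of at most $2rm$ terms, with coefficients of absolute value at most $16r$. Each term is $b_v$ or $b_v\prod_{u\in f\setminus\{v\}}(q+(1-q)b_u)$, where $b_u=0$ for inactive $u$. These have norm at most one. If step $t$ has level $J$, there is also the term $\sum_vb_v$.
* The values of $B$ and $|U|$ from earlier steps are constants of polynomial size.

All the factors $1/p_j$ are at most $K2^J$, which is polynomial in $n$ and $m$. Hence the norm of $P$ is polynomial in $n$, $m$ and $t$. The formulas above evaluate $P(b)$ without expanding any product.

Apply Lemma 4.4 with $2^{-h}=p_{j_t}$ and $\delta=1/(64r^2(J+1))\le\theta/4$. Evaluate $P$ on all listed assignments in parallel, and use the best one as the marks. More than $N/2$ vertices are alive before the step, so
$$\Phi_t\ge\Phi_{t-1}+\frac\theta4\ge\Phi_{t-1}+\frac N{128r^2(J+1)}.$$

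*Running time.* By (4.1), a phase has at most $128r^2J(J+1)K$ steps, which is $\mathrm{polylog}(nm)$. A step computes $J$ systems of weights in sequence, each in $\lceil\log m\rceil$ iterations, and then makes one parallel search over a list of polynomial size. All numbers are rationals of $\mathrm{polylog}(nm)$ bits, whose denominators divide $m^2$ times a power of two. The required sums, products and comparisons can thus be carried out exactly in NC.

After the last phase no vertex is alive, so the independent set is maximal. $\square$

## 5 Conclusion

We have shown that a maximal independent set of an explicitly given hypergraph can be found in NC. A randomized version has near-linear work, and it gives linear speedup in the $k$-machine model for all $k\le n$, up to factors polylogarithmic in $nm$.

Several questions remain. The exponents of our logarithms are large, and the deterministic algorithm is not work-efficient. Our analysis applies to the algorithms given here, and says nothing about the simpler sampling rules of [3]. In the $k$-machine model we have not proved a matching lower bound, and we do not know whether the dependence on $\log m$ can be avoided when there are exponentially many edges.
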